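\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\II}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\xd}{\mathbf{x}_d}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
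\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of Almost Global Stabilization on the $n$-Sphere
with Separated Star-shaped Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe stabilization on the $n$-sphere, $n\geq 2$, with finitely many
star-shaped constraints is revisited. Sawant and Tayebi proved that their
continuous feedback law is safe and makes the target almost globally
asymptotically stable, provided that the constraints satisfy two separation
assumptions and the repulsive term is weak enough. We give a short,
elementary proof of this theorem with no additional hypothesis. Each
trajectory is eventually affected by at most one constraint. From then on,
for almost every initial condition, the state approaches a normalized
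running average of the input, and one inequality identifies its limit. The
same argument proves the companion theorem for a gradient law with disjoint
conic constraints.
\end{abstract}

\section{Introduction}
The pointing direction of a rigid body is a point of the $2$-sphere
\cite{bullo}, and its attitude can be represented by a point of the
$3$-sphere. Reorienting the body while avoiding forbidden configurations
therefore leads to a stabilization problem on a sphere with unsafe regions.

In \cite{lee}, attitude constraints are enforced by logarithmic barriers.
In \cite{berkane}, conic constraints are mapped stereographically to a
Euclidean sphere world, where the navigation functions of
\cite{koditschek} are available. In \cite{kumar}, ellipsoidal obstacles in
Euclidean space are avoided by a repulsion from their centers, and
convergence is obtained by showing that only finitely many obstacles are
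visited. In \cite{sawant}, Sawant and Tayebi use a radial repulsion on the
$n$-sphere. Their main result, \cite[Theorem~2]{sawant}, gives safety and
almost global\footnote{Almost global asymptotic stability over a set means
Lyapunov stability together with convergence from all points of that set
outside a subset of zero Lebesgue (surface) measure.} asymptotic stability
for sufficiently separated star-shaped constraints and sufficiently weak
repulsion. In \cite{sawant2}, they treat second-order systems, and refer to
the argument of \cite{sawant} for the corresponding property of the
underlying kinematic field.

The proof in \cite{sawant}, which is the only one we know of, rests on six
lemmas and three auxiliary facts. It shows that an angle around each
constraint is monotone, estimates the vector field near the limiting
meridian, and uses tangent cones to locate the points where a trajectory can
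leave a region surrounding the constraint.

In this paper, we replace that analysis by an integration. When one
constraint is active, the input stays in a fixed plane. Dividing the state
by a coordinate orthogonal to this plane cancels the projection term in the
dynamics, and expresses the state through a running average of the input.
This division is the classical gnomonic projection. It has been used for
synchronization on spheres, see \cite[Section~3.2]{thunberg} and the related
lifting method of that paper, and for feedback design on spherical polytopes
in \cite{tan}. What matters here is the choice of its pole.

The controllers and the separation assumptions below are those of
\cite{sawant}, as is the idea that separation forces progress from one
constraint to the next. Our contributions concern the proof:
\begin{enumerate}
\item \textit{Convergence by averaging:} One identity and one inequality
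handle a single active constraint, for every value of the gain $\kappa$
above an explicit threshold. No angle function is needed.
\item \textit{No tangent cones:} Safety follows by reversing time. The
separation assumption is applied only along geodesic arcs between
constraints, so the boundaries of the surrounding regions play no role.
\item \textit{One method for both controllers:} The averaging lemma also
gives \cite[Theorem~1]{sawant} on disjoint conic constraints, without
analyticity, linearization or the center manifold theorem.
\end{enumerate}

Section~\ref{sec:prelim} contains the notation and the averaging lemma, and
Section~\ref{sec:problem} describes the problem. The main theorem is in
Section~\ref{sec:star}, and conic constraints are treated in
Section~\ref{sec:conic}. Section~\ref{sec:conclusion} concludes.
Appendices~\ref{app:average}--\ref{app:main} prove the main theorem, using
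no result from \cite{sawant}.

\section{Notations and preliminaries}\label{sec:prelim}
Let $\Sn$ be the unit sphere of $\mathbb{R}^{n+1}$. The interior of
$\cA\subset\Sn$ relative to $\Sn$ is written $\cA^\circ$. We set
$\bP(\bx)=\mathbf{I}_{n+1}-\bx\bx^\top$ for $\bx\in\Sn$, and
$\psi(\bp)=\bp/\|\bp\|$ for $\bp\neq\mathbf{0}$. A limit point of a
trajectory $\bx(t)$ is the limit of a sequence $\bx(t_k)$ with
$t_k\to\infty$.

\noindent{\bf Spherical separation:} For $\bx,\ba\in\Sn$ and nonempty
$\cA\subset\Sn$, let
\[
d_s(\bx,\ba)=1-\bx^\top\ba,\qquad
d_s(\bx,\cA)=\inf_{\ba\in\cA}d_s(\bx,\ba).
\]
The function $d_s(\cdot,\cA)$ is $1$-Lipschitz, being an infimum of
$1$-Lipschitz functions.

\noindent{\bf Geodesic:} For $\bp,\bq\in\Sn$ with $\bp\neq-\bq$, the
shortest arc joining them is denoted by $\cG(\bp,\bq)$. It consists of the
unit vectors that are non-negative combinations of $\bp$ and $\bq$.

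\noindent{\bf Star-shaped sets:} We call $\cA\subset\Sn$ star-shaped about
$\bg\in\cA$ if $-\bg\notin\cA$ and $\cG(\bg,\bx)\subset\cA$ for every
$\bx\in\cA$.

A constant input moves the state along a geodesic.

\begin{fact}\label{fact:geodesic}
Let $k>0$ and $\ba\in\Sn$. If $\dot\bx=k\bP(\bx)\ba$ and
$\bx(0)\in\Sn\setminus\{-\ba\}$, then $\bx(t)$ moves monotonically along
$\cG(\bx(0),\ba)$ and tends to $\ba$.
\end{fact}
\begin{proof}
Write $\bx(0)=\ba\cos\theta_0+\be\sin\theta_0$, with $\theta_0\in[0,\pi)$
and a unit vector $\be\perp\ba$. The solution is
$\ba\cos\theta+\be\sin\theta$, where $\dot\theta=-k\sin\theta$ and
$\theta(0)=\theta_0$.
\end{proof}

The following averaging lemma covers inputs that vary between attraction to
one point and repulsion from another.

\begin{lemma}\label{lem:average}
Let $\ba,\bg\in\Sn$ be distinct, let $\kappa>0$, and put
$\bv(\lambda)=(1-\lambda)\ba-\frac{\lambda}{\kappa}\bg$. Suppose that
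$\bx:[T,\infty)\to\Sn$ satisfies
\[
\dot\bx=c(t)\bP(\bx)\bv(b(t)),\qquad \bx(T)\notin\spn\{\ba,\bg\},
\]
where $b$ and $c$ are continuous, $0\leq b\leq1$ and $\inf c>0$. Then every
limit point of $\bx(t)$ has the form
\[
\psi(\bv(\lambda))\quad\text{with}\quad
0\leq\lambda\leq\limsup_{t\to\infty}b(t).
\]
In particular, every limit point lies on $\cG(\ba,-\bg)$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:average}.
\end{proof}

\section{Problem formulation}\label{sec:problem}
Let $n\geq2$. The state $\bx\in\Sn$ and the input $\bu\in\mathbb{R}^{n+1}$
are related by
\begin{equation}\label{eq:system}
\dot\bx=\bP(\bx)\bu.
\end{equation}
The constraints are closed sets $\cU_i\subset\Sn$,
$i\in\II=\{1,\ldots,m\}$, with union $\cU$. The free space is
$\cM_0=\Sn\setminus\cU^\circ$, and the target is a point
$\xd\in\Sn\setminus\cU$.

\begin{assumption}\label{as:disjoint}
There is $\delta\in(0,\frac{\pi}{2}]$ such that
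$\bp^\top\bq\leq\cos(2\delta)$ whenever $\bp\in\cU_i$, $\bq\in\cU_j$ and
$i\neq j$.
\end{assumption}

As in \cite{sawant}, fix any $\epsilon$ with
\begin{equation}\label{eq:epsilon}
0<\epsilon<\min\{d_s(\xd,\cU),\,1-\cos\delta\},
\end{equation}
and define the dilated constraints
\[
\cD_i=\{\bx\in\Sn\mid d_s(\bx,\cU_i)\leq\epsilon\}.
\]
These sets are compact and do not contain $\xd$. Each point of $\cD_i$ is at
an angle less than $\delta$ from $\cU_i$, so the triangle inequality shows
that they are pairwise disjoint.

Two properties are required of the closed loop:
\begin{enumerate}
\item solutions that start in $\cM_0$ stay in $\cM_0$;
\item $\xd$ is almost globally asymptotically stable over $\cM_0$.
\end{enumerate}

\section{Constrained stabilization under star-shaped constraints}
\label{sec:star}
In this section, each $\cU_i$ is star-shaped about a point
$\bg_i\in\cU_i^\circ$. No regularity of its boundary is assumed. For
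$\kappa>0$, define
\begin{align*}
b_i(\bx)&=\max\left\{0,\,1-\frac{d_s(\bx,\cU_i)}{\epsilon}\right\},\\
\bv_i(\lambda)&=(1-\lambda)\xd-\frac{\lambda}{\kappa}\bg_i.
\end{align*}
The weight $b_i:\Sn\to[0,1]$ is Lipschitz, equals $1$ exactly on $\cU_i$,
and vanishes outside $\cD_i$. With $k_1>0$, the feedback law of
\cite[Section~V]{sawant} is
\begin{equation}\label{eq:law}
\bu(\bx)=\begin{cases}
k_1\bv_i(b_i(\bx)), & \bx\in\cD_i,\\
k_1\xd, & \bx\notin\bigcup_{j\in\II}\cD_j.
\end{cases}
\end{equation}
In \cite{sawant}, this formula is applied on $\cM_0$. We use it on the whole
sphere, which does not change the solutions in $\cM_0$.

\subsection{Safety and stability analysis}
Since $\bu(\bx)=k_1\xd-k_1\sum_i b_i(\bx)(\xd+\bg_i/\kappa)$, the
closed-loop vector field is Lipschitz and tangent to $\Sn$. Its solutions
are therefore unique and define a flow $\phi_t:\Sn\to\Sn$, $t\in\mathbb{R}$.
Each $\phi_t$ is Lipschitz by Gr\"onwall's inequality, and has inverse
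$\phi_{-t}$. Running this flow backward gives safety.

\begin{lemma}\label{lem:safe}
Under Assumption~\ref{as:disjoint}, for every $\kappa>0$, one has
$\phi_t(\cM_0)\subset\cM_0$ for all $t\geq0$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:safe}.
\end{proof}

We turn to convergence, beginning with solutions for which there are
$i\in\II$ and $T\geq0$ such that
\begin{equation}\label{eq:single}
\bx(t)\notin\cD_j\quad\text{for all } j\neq i \text{ and all } t\geq T.
\end{equation}
Along such a solution, $\bu=k_1\bv_i(b_i(\bx))$ for $t\geq T$, whether or not
$\bx(t)\in\cD_i$. Thus Lemma~\ref{lem:average} applies unless $\bx(T)$ lies
in
\[
\cC_i=\Sn\cap\spn\{\xd,\bg_i\}.
\]

The threshold on $\kappa$ is determined by the compact, possibly empty, sets
\[
\cK_i=\cG(\xd,-\bg_i)\cap\cD_i.
\]
Neither $\xd$ nor $-\xd$ belongs to $\cK_i$, because $\xd\notin\cD_i$ and the
arc has length less than $\pi$. Also, $\cK_i\cap\cU_i=\emptyset$. Indeed,
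for $\bp\in\cK_i$ the points $\bg_i,\xd,\bp,-\bg_i$ lie in this order on a
half great circle, so $\bp\in\cU_i$ would give
$\xd\in\cG(\bg_i,\bp)\subset\cU_i$. Hence the denominator in
\begin{equation}\label{eq:kappa}
\kappa^*=\max_{i\in\II}\ \max_{\bp\in\cK_i}\
\frac{b_i(\bp)\,\|\bP(\bp)\bg_i\|}{(1-b_i(\bp))\,\|\bP(\bp)\xd\|}
\end{equation}
never vanishes, and $\kappa^*$ is finite. A maximum over the empty set is
taken to be $0$. Note that $\kappa^*$ depends on neither $\kappa$ nor $k_1$.

\begin{lemma}\label{lem:single}
Let Assumption~\ref{as:disjoint} hold and let $\kappa>\kappa^*$. If a
solution of \eqref{eq:system}, \eqref{eq:law} satisfies \eqref{eq:single}
and $\bx(T)\notin\cC_i$, then $\bx(t)\to\xd$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:single}.
\end{proof}

It remains to rule out solutions that keep passing from one constraint to
another. This is the purpose of the second assumption of \cite{sawant}. Let
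$\II_a=\{i\in\II\mid-\xd\notin\cD_i\}$. For $\ba\in\Sn$ with
$-\ba\notin\cD_i$, put
\[
\cS_i(\ba)=\bigcup_{\bp\in\cD_i}\cG(\bp,\ba).
\]
For $i\in\II_a$, set $\rho_i=d_s(\xd,\cD_i)$ and
\begin{equation}\label{eq:Ra}
\cR_i=\{\bx\in\cS_i(\xd)\setminus\cU_i^\circ\mid d_s(\bx,\xd)\geq\rho_i\}.
\end{equation}
For $i\notin\II_a$, set $\rho_i=\infty$ and
\begin{equation}\label{eq:Rb}
\cR_i=\cS_i(-\xd)\setminus\cU_i^\circ.
\end{equation}
In both cases, $\cD_i\cap\cM_0\subset\cR_i$.

\begin{assumption}\label{as:separated}
The regions $\cR_i$, $i\in\II$, are pairwise disjoint.
\end{assumption}

Under this assumption, $\rho_i$ decreases strictly each time a solution
passes to a different constraint. This leads to the next lemma.

\begin{lemma}\label{lem:last}
Let Assumptions~\ref{as:disjoint} and~\ref{as:separated} hold and let
$\kappa>0$. Every solution of \eqref{eq:system}, \eqref{eq:law} with
$\bx(0)\in\cM_0$ satisfies \eqref{eq:single} for some $i$ and $T$.
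\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:last}.
\end{proof}

Combining these lemmas gives the main theorem.

\begin{theorem}\label{thm:main}
Let $n\geq2$, and let each closed set $\cU_i$ be star-shaped about
$\bg_i\in\cU_i^\circ$. Suppose that Assumptions~\ref{as:disjoint}
and~\ref{as:separated} hold, with $\epsilon$ as in \eqref{eq:epsilon}, and
let $k_1>0$. Then the system \eqref{eq:system}, \eqref{eq:law} has the
following properties:
\begin{enumerate}
\item For every $\kappa>0$, $\cM_0$ is forward invariant.
\item For every $\kappa>\kappa^*$, $\xd$ is almost globally asymptotically
stable over $\cM_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Taking any positive $\bar\kappa\geq\kappa^*$ gives
\cite[Theorem~2]{sawant}. The condition $\bg_i\neq-\xd$ imposed there is not
needed. The ratio in \eqref{eq:kappa} also occurs in the proof of
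\cite[Fact~4]{sawant}, where it determines the direction of the vector field
on $\cK_i$.
\end{remark}

\begin{remark}
The proof uses only the properties of $b_i$ listed before \eqref{eq:law}.
Under the same assumptions, Theorem~\ref{thm:main} therefore holds for any
weights with those properties, such as the weights of the kinematic field in
\cite[Section~V]{sawant2}.
\end{remark}

\section{Application to conic constraints}\label{sec:conic}
The gradient law of \cite[Section~IV]{sawant} can be analyzed in the same
way. This section is not used in the proof of Theorem~\ref{thm:main}. Suppose
that
\begin{equation}\label{eq:cone}
\cU_i=\{\bx\in\Sn\mid d_s(\bx,\bg_i)\leq\underline\Delta_i\},
\end{equation}
with $\bg_i\in\Sn$ and $\underline\Delta_i\in(0,2)$. Then $\cD_i$ is a cap
$\{\bx\in\Sn\mid d_s(\bx,\bg_i)\leq\overline\Delta_i\}$, where
$\underline\Delta_i<\overline\Delta_i<d_s(\xd,\bg_i)$. Let
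$h_i:[\underline\Delta_i,\infty)\to[0,1]$ be a nondecreasing $C^2$ function
with
\begin{equation}\label{eq:h}
h_i(\underline\Delta_i)=0<h_i'(\underline\Delta_i),\qquad
h_i=1\ \text{on }[\overline\Delta_i,\infty).
\end{equation}
The functions allowed in \cite{sawant}, extended by the value $1$, are of
this kind. With $d=1-\bx^\top\xd$ and $k_1>0$, the law on $\cM_0$ is
\begin{equation}\label{eq:gradient}
\bu=-\nabla W,\qquad
W(\bx)=\frac{k_1d}{d+\prod_{j}h_j(1-\bx^\top\bg_j)}.
\end{equation}
The decrease of $W$ takes the place of Assumption~\ref{as:separated}, and we
recover \cite[Theorem~1]{sawant}.

\begin{theorem}\label{thm:conic}
Let $n\geq2$, and let the constraints \eqref{eq:cone} satisfy
Assumption~\ref{as:disjoint}, with $\epsilon$ as in \eqref{eq:epsilon}. Let
the $h_i$ be nondecreasing $C^2$ functions satisfying \eqref{eq:h}. Then,
for the system \eqref{eq:system}, \eqref{eq:gradient}, $\cM_0$ is forward
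invariant and $\xd$ is almost globally asymptotically stable over $\cM_0$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:conic}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We reproved the stabilization theorem of \cite{sawant} for separated
star-shaped constraints and sufficiently weak repulsion. Separation leaves
each trajectory with a last active constraint, and averaging determines the
limit outside a countable union of curves of finite length. Since
Assumption~\ref{as:separated} enters only through Lemma~\ref{lem:last}, it
can be replaced by any condition that ensures \eqref{eq:single} for almost
every solution. Finding weaker geometric conditions of this kind is left for
future work.

\appendix

\subsection{Proof of Lemma \ref{lem:average}}\label{app:average}
Choose a unit vector $\bw$ orthogonal to $\ba$ and $\bg$ with
$\bw^\top\bx(T)>0$. Put $r=\bw^\top\bx$ and $\bu=c\,\bv(b)$. Since
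$\bw^\top\bu=0$,
\[
\dot\bx=\bu-(\bx^\top\bu)\bx,\qquad \dot r=-(\bx^\top\bu)r.
\]
The second equation is linear in $r$, so $r$ stays positive. Thus
$0<r\leq1$, and the quotient rule gives
\begin{equation}\label{eq:gnomonic}
\frac{d}{dt}\left(\frac{\bx}{r}\right)=\frac{\bu}{r}=\frac{c}{r}\,\bv(b).
\end{equation}
For $t>T$, define
\[
s(t)=\int_T^t\frac{c}{r}\,d\tau,\qquad
\ell(t)=\frac{1}{s(t)}\int_T^t b\,\frac{c}{r}\,d\tau\in[0,1].
\]
We have $s(t)\geq(t-T)\inf c\to\infty$. Any bounded time interval therefore
makes a vanishing contribution to the weighted average $\ell(t)$, and so
$\limsup\ell\leq\limsup b$. As $\bv$ is affine, integrating
\eqref{eq:gnomonic} and dividing by $s(t)$ yields
\begin{equation}\label{eq:average}
\frac{\bx(t)}{r(t)s(t)}=\frac{\bx(T)}{r(T)s(t)}+\bv(\ell(t)).
\end{equation}

Let $\bx(t_k)\to\bp$ with $t_k\to\infty$. After passing to a subsequence,
$\ell(t_k)\to\lambda\in[0,\limsup b]$. The right-hand side of
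\eqref{eq:average} then tends to $\bv(\lambda)$, which is nonzero because
$\ba\neq\bg$. Applying $\psi$ to both sides gives
$\bp=\psi(\bv(\lambda))$.\qed

\subsection{Proof of Lemma \ref{lem:safe}}\label{app:safe}
Let $\bp\in\cU_i$, so that $\bp\neq-\bg_i$. By Fact~\ref{fact:geodesic}, the
solution of $\dot\bx=\frac{k_1}{\kappa}\bP(\bx)\bg_i$ from $\bp$ stays in
$\cG(\bp,\bg_i)\subset\cU_i$. On $\cU_i$, this equation is the closed-loop
system with time reversed. By uniqueness, $\phi_{-t}(\cU)\subset\cU$ for all
$t\geq0$. Since $\phi_{-t}$ is a homeomorphism of $\Sn$, it follows that
$\phi_{-t}(\cU^\circ)\subset\cU^\circ$. Thus $\bx(t)\in\cU^\circ$ implies
$\bx(0)\in\cU^\circ$.\qed

\subsection{Proof of Lemma \ref{lem:single}}\label{app:single}
Let $\beta=\limsup_{t\to\infty}b_i(\bx(t))$. By compactness, there is a limit
point $\bp$ with $b_i(\bp)=\beta$. Apply Lemma~\ref{lem:average} with
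$\ba=\xd$, $\bg=\bg_i$, $c=k_1$ and $b(t)=b_i(\bx(t))$. It gives
$\bp=\psi(\bv_i(\lambda))\in\cG(\xd,-\bg_i)$ for some $\lambda\in[0,\beta]$.

Suppose that $\beta>0$. Then $\bp\in\cD_i$, so $\bp\in\cK_i$. Since
$\bP(\bp)\bv_i(\lambda)=\mathbf{0}$,
\begin{align*}
\kappa(1-\beta)\|\bP(\bp)\xd\|
&\leq\kappa(1-\lambda)\|\bP(\bp)\xd\|\\
&=\lambda\|\bP(\bp)\bg_i\|\leq\beta\|\bP(\bp)\bg_i\|.
\end{align*}
By \eqref{eq:kappa}, this implies $\kappa\leq\kappa^*$, a contradiction.
Hence $\beta=0$. By Lemma~\ref{lem:average}, the only limit point is then
$\psi(\bv_i(0))=\xd$.\qed

\subsection{Proof of Lemma \ref{lem:last}}\label{app:last}
If the solution meets none of the sets $\cD_j$, any $i$ and $T$ will do.
Otherwise, among the sets that it meets for $t\geq0$, choose $\cD_i$ with the
smallest $\rho_i$, and choose $T\geq0$ with $\bx(T)\in\cD_i$.

Suppose that \eqref{eq:single} fails. Let $t_2>T$ be the first time after $T$
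at which the solution lies in some $\cD_j$ with $j\neq i$. Let $t_1$ be the
last time in $[T,t_2)$ at which it lies in $\cD_i$. These times exist because
the sets are closed and disjoint. Put $\bp=\bx(t_1)$ and $\bq=\bx(t_2)$. Both
points are in $\cM_0$ by Lemma~\ref{lem:safe}, so $\bp\in\cR_i$ and
$\bq\in\cR_j$. Assumption~\ref{as:separated} gives
\begin{equation}\label{eq:notin}
\bp\notin\cR_j,\qquad\bq\notin\cR_i.
\end{equation}
On $(t_1,t_2)$ the input is $k_1\xd$. As $\bp\neq\bq$, the point $\bp$ is not
one of the equilibria $\pm\xd$ of this motion. By Fact~\ref{fact:geodesic},
the points $-\xd,\bp,\bq,\xd$ lie in this order on a half great circle.

If $j\notin\II_a$, then $\bp\in\cG(\bq,-\xd)$ and \eqref{eq:Rb} give
$\bp\in\cR_j$, contrary to \eqref{eq:notin}. Hence $j\in\II_a$, and
$\rho_j\leq d_s(\bq,\xd)$.

If $i\in\II_a$, then $\bq\in\cG(\bp,\xd)\subset\cS_i(\xd)$, so \eqref{eq:Ra}
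and \eqref{eq:notin} give $d_s(\bq,\xd)<\rho_i$. The same inequality holds if
$i\notin\II_a$, since then $\rho_i=\infty$. Thus $\rho_j<\rho_i$, which
contradicts the choice of $i$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
The first claim is Lemma~\ref{lem:safe}. For the second, $\bu=k_1\xd$ on a
small cap centered at $\xd$, so $\xd$ is asymptotically stable by
Fact~\ref{fact:geodesic}. Define
\[
\cE=\bigcup_{i\in\II}\ \bigcup_{T\in\mathbb{N}}\phi_{-T}(\cC_i).
\]
Each $\cC_i$ is contained in a great circle, and each $\phi_{-T}$ is
Lipschitz. Thus $\cE$ is covered by countably many curves of finite length,
and has measure zero because $n\geq2$.

Let $\bx(0)\in\cM_0\setminus\cE$. By Lemma~\ref{lem:last}, \eqref{eq:single}
holds for some $i$ and $T$. Increasing $T$, we may take $T\in\mathbb{N}$.
Then $\bx(T)\notin\cC_i$, and Lemma~\ref{lem:single} gives
$\bx(t)\to\xd$.\qed

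\subsection{Proof of Theorem \ref{thm:conic}}\label{app:conic}
On $\cM_0\setminus\bigcup_{j\neq i}\cD_j$, the law \eqref{eq:gradient} reads
\begin{equation}\label{eq:conicinput}
\bu=\frac{k_1}{(d+h_i)^2}\,(h_i\xd-d\,h_i'\bg_i),
\end{equation}
with $h_i$ and $h_i'$ evaluated at $d_s(\bx,\bg_i)$. Extend it to $\cU_i$ by
evaluating them at $\underline\Delta_i$ instead. The result is Lipschitz on
$\Sn$, so it generates a flow of Lipschitz maps. We check the conclusions of
Lemmas~\ref{lem:safe}, \ref{lem:last} and~\ref{lem:single}, in that order.

On $\cU_i$, the input is a positive multiple of $-\bg_i$, so
$d_s(\bx,\bg_i)$ is nondecreasing there. It cannot fall below
$\underline\Delta_i$ along a solution starting in $\cM_0$. Hence $\cM_0$ is
forward invariant.

On the compact set $\cM_0$, one has $\dot W=-\|\bP(\bx)\bu\|^2\leq0$. By
LaSalle's principle \cite[Theorem~4.4]{khalil}, $\dot W$ vanishes at every
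limit point of a solution. Outside the sets $\cD_j$, this happens only at
$\pm\xd$. The set of limit points of a solution in a compact set is
connected, so it meets at most one of the disjoint compact sets $\cD_j$. This
gives \eqref{eq:single} for some $i$ and $T$.

Now suppose that \eqref{eq:single} holds and $\bx(T)\notin\cC_i$. Write
\eqref{eq:conicinput} as $\bu=c\,\bv_i(b)$, with $\kappa=1$ and
\[
c=\frac{k_1(h_i+d\,h_i')}{(d+h_i)^2},\qquad
b=\frac{d\,h_i'}{h_i+d\,h_i'}\in[0,1].
\]
By \eqref{eq:h}, the continuous functions $h_i+d\,h_i'$ and $d+h_i$ are
positive on $\cM_0$, so $\inf c>0$. By Lemma~\ref{lem:average}, every limit
point $\bp$ lies on $\cG(\xd,-\bg_i)$, and therefore
$d_s(\bp,\bg_i)\geq d_s(\xd,\bg_i)>\overline\Delta_i$. Consequently $b=0$ for
all large $t$, and the same lemma gives $\bx(t)\to\xd$.

Finally, $\xd$ is stable because $W$ is positive definite about $\xd$ and
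$\dot W\leq0$. The argument with the set $\cE$ in Appendix~\ref{app:main} now
applies unchanged.\qed

\end{document}
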